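# Gain Limits of Single-Integrator Economic Dispatch via Linear Consensus Estimators

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, gain limits are derived for distributed economic dispatch schemes in which one leader integrates a consensus estimate of the power mismatch and distributes the resulting price. Bai, Ye, Sun, and Hu proposed such a scheme and proved stability for a sufficiently small gain. It is shown here that no network-independent gain exists. The result covers any linear time-invariant integral action at the leader, and any linear time-invariant, Laplacian-coupled estimator that is initialization-free and has bounded states and exponentially stable disagreement modes. Every fixed design of this kind diverges on some tree of maximum degree three, for some leader position and for quadratic costs with arbitrarily close curvatures. For the original algorithm on unit-weight networks of $n$ buses, with a fixed nonzero spread of curvatures, the largest safe time-scale parameter has order $n^{-4}$. A gain of this order also gives global convergence of the generations to the exact optimum under capacity limits. With equal curvatures and local gains, no capacity limits, and the price injected only at the leader, an explicit inequality is necessary and sufficient for the original algorithm to be stable on all connected graphs.**

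***Index Terms*—Distributed control, economic dispatch, dynamic average consensus, fundamental limitations, scalability.**

## I. Introduction

Economic dispatch divides a load among generators at minimum cost. When generators join and leave a grid, the dispatch algorithm should need neither a coordinated initialization nor a retuning of its gains.

Several initialization-free algorithms are available. In [2], dynamic average consensus is combined with a nonsmooth gradient flow, under a sufficient gain condition involving the Laplacian spectrum. In [3], every agent integrates its own mismatch, and convergence holds on every connected undirected graph without tuning. A different approach keeps a single price integrator. In [4], this integrator gathers measurements and broadcasts the price. In [1], Bai, Ye, Sun, and Hu place it at an arbitrary agent and implement both operations by consensus, using the proportional-integral (PI) estimator of [5]. For a time-scale parameter below some $\delta^*$, they prove exponential stability without capacity limits and semiglobal practical stability with them. They note that the updates use no global information.

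However, $\delta^*$ is not quantified in [1]. Its dependence on the network could be an artifact of singular perturbation analysis, or a defect that a better estimator would remove. The closest negative results known to the author are those of Tegling, Bamieh, and Sandberg [6]. They show that fixed-gain consensus of identical integrator chains of order at least three loses stability as the algebraic connectivity decreases. Performance limits for dynamic feedback on lattices are given in [7]. These results treat identical agents one Laplacian mode at a time. Tradeoffs between initialization-freeness and bounded estimator states are discussed in [8], [9].

In this paper, the dependence on the network is shown to be unavoidable, and its order is determined for the algorithm of [1].

1. For every estimator in the linear class of Definition 1, no fixed linear integral law at the leader stabilizes all trees of maximum degree three with all leader positions. This holds however small the permitted nonzero spread of the cost curvatures is.
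2. For the algorithm of [1] on unit-weight networks with $n$ buses and diameter at most $D$, an integrator gain of order $(nD)^{-2}$ gives global, exact convergence with capacity limits. For any fixed nonzero spread, this order is optimal when $D$ lies between a large multiple of $\log n$ and a small multiple of $n$.
3. With equal curvatures and local gains, no capacity limits, and the price injected only at the leader, network-independent gains do exist for that algorithm. They are characterized exactly.

By the third result, the instability in the first cannot in general be detected from a model with identical agents.

Sections II and III give the preliminaries and the problem. Section IV states the main results, Section V gives analytical case studies, and Section VI concludes. The main proofs are in the appendices.

## II. Preliminaries

The all-ones vector is $\mathbf 1$, the $q$th coordinate vector is $e_q$, and $\|\cdot\|$ is the Euclidean norm or its induced norm. The communication graph is undirected and connected, with $n\ge2$ vertices, Laplacian $L$, and pseudoinverse $L^\dagger$.

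Agent $i$ is *pinned* if it receives the leader's price directly, with weight $w_{i0}>0$. Otherwise $w_{i0}=0$. At least one agent is pinned. Let $A_0=\operatorname{diag}\{w_{i0}\}$ and $M=L+A_0$. A network has *unit weights* if all nonzero edge and pinning weights equal one.

**Lemma 1.** *Consider a unit-weight network of diameter at most $D$. If $\mathbf 1^Tx=0$, then $\|x\|_\infty^2\le D\,x^TLx$. Moreover,*
$$\|L^\dagger\|\le nD,\qquad e_q^TL^\dagger e_q\le D,\qquad \|M^{-1}\|\le n(D+1).$$

*Proof.* The Cauchy–Schwarz inequality along a shortest path gives $(x_i-x_j)^2\le D\,x^TLx$. If $\mathbf 1^Tx=0$, then for each $i$ some $j$ has $x_ix_j\le0$. This proves the first claim and the bound on $\|L^\dagger\|$. Taking $x=L^\dagger e_q$, for which $x_q=x^TLx$, gives the next bound. Finally, a path to a pinned agent gives $x_i^2\le(D+1)x^TMx$ for every $x$. □

## III. Problem Formulation

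Let $P_i$ and $P_{Di}$ be the generation and the constant load at bus $i$. The dispatch problem is
$$\begin{aligned}&\text{minimize }\ \sum_i\left(a_iP_i^2+b_iP_i+c_i\right)\\&\text{subject to }\ \sum_iP_i=\sum_iP_{Di},\qquad P_i^{\min}\le P_i\le P_i^{\max},\end{aligned}\tag{1}$$
where $a_i>0$ and $P_i^{\min}<P_i^{\max}$. The $a_i$ are called *curvatures*. The problem is assumed feasible, and its solution is denoted by $P^*$.

With leader $q$ and positive gains, the algorithm of [1] is
$$\dot P_i=-\bar k_i(2a_iP_i+b_i-\lambda_i+\alpha_i-\beta_i),\tag{2a}$$
$$\dot\alpha_i=\bar m_{i1}\alpha_i(P_i-P_i^{\max}),\qquad\dot\beta_i=\bar m_{i2}\beta_i(P_i^{\min}-P_i),\tag{2b}$$
$$\dot z=-z-Lz-L\theta+P_D-P,\qquad\dot\theta=Lz,\tag{3}$$
$$\dot\lambda_0=\bar m_0z_q,\tag{4}$$
$$\dot\lambda=-M\lambda+A_0\mathbf 1\lambda_0.\tag{5}$$
Without capacity limits, $\alpha=\beta=0$ and the system is linear. It is then called *stable* if its state matrix is Hurwitz after the constant $\mathbf 1^T\theta$ is removed.

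For the lower bound, (3) and (4) may both be redesigned. The leader may use any finite-dimensional linear time-invariant law from $z_q$ to $\lambda_0$, with transfer function $K(s)$.

The estimator may be any linear time-invariant system with input $P_D-P$ and output $z$ whose matrices have the form $\sum_jL^j\otimes X_j$. These sums are finite, and the real matrices $X_j$ do not depend on the graph. Thus any fixed number of states per agent and of communication hops is allowed. Along an eigenvector of $L$ with eigenvalue $\mu$, the estimator reads
$$\dot x=A(\mu)x+B(\mu)u,\qquad z=C(\mu)x+E(\mu)u,\tag{6}$$
with coefficients polynomial in $\mu$. Its transfer function is denoted by $H(s,\mu)$.

**Definition 1.** *The estimator is* admissible *if the following hold.*

*(E1) For $\mu=0$, every constant $u$, and every initial state, $x$ is bounded and $z\to u$.*

*(E2) For $0<\mu\le6$, $A(\mu)$ is Hurwitz and $H(0,\mu)=0$.*

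*It is* well damped *if, in addition, there is a $c$ such that the eigenvalues $s$ of $A(\mu)$ satisfy $|\operatorname{Im}s|\le c|\operatorname{Re}s|$ for all small $\mu>0$.*

Admissibility says that, on graphs of weighted degree at most three, the average is found from any initial state, with bounded states and exponentially stable disagreement modes. The PI estimator (3) has
$$H(s,\mu)=\frac{s}{\Delta(s,\mu)},\qquad\Delta(s,\mu)=s^2+(1+\mu)s+\mu^2,\tag{7}$$
and it is admissible and well damped.

Without capacity limits, the transfer function from $\lambda_0$ to $z_q$ is $-F(s)$, where
$$\begin{gathered}F(s)=\sum_iy_i(s)g_i(s)\ell_i(s),\qquad y(s)=H(s,L)e_q,\\ g_i(s)=\frac1{2a_i+s/\bar k_i},\qquad\ell(s)=\mathbf 1-s(sI+M)^{-1}\mathbf 1.\end{gathered}\tag{8}$$

## IV. Main Results

### A. A Lower Bound for All Admissible Estimators

**Theorem 1.** *Each admissible estimator has an exponent $p\ge3/2$ with the following property. (One has $p\ge2$ if the estimator is well damped, and $p=2$ for (3).)*

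*For every $\varepsilon\in(0,1)$ there are $\sigma_0,N_0>0$ such that, for all integers $n\ge2$ and $D$ with*
$$N_0\log n\le D\le n/N_0,$$
*there is a unit-weight tree with $n$ vertices, maximum degree three, and diameter at most $D$, together with a leader $q$, for which the following holds at*
$$s_0=\sigma_0(nD)^{-p}.$$
*Take any $a>0$, any nonempty set of pinned agents, and any local gains $\bar k_i\ge s_0/(\varepsilon a)$. Take any leader law whose state matrix does not have the eigenvalue $s_0$ and which satisfies $|K(s_0)|\ge2a$. Then there are curvatures*
$$a_i\in[(1-\varepsilon)a,(1+\varepsilon)a]$$
*for which $s_0>0$ is an eigenvalue of the closed loop without capacity limits, and $P$ is unbounded for almost every initial state.*

*Proof.* See Appendix A. □

**Corollary 1.** *Fix an admissible estimator, a leader law with a pole of $K$ at the origin, and a positive lower bound on the local gains. For every $a>0$ and $\varepsilon\in(0,1)$, the closed loop without capacity limits diverges on some tree of maximum degree three, for some leader and some curvatures in $[(1-\varepsilon)a,(1+\varepsilon)a]$.*

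*Proof.* As $n\to\infty$ in Theorem 1, $s_0\to0$ and $|K(s_0)|\to\infty$. □

**Remark 1.** In Theorem 1 the leader law may be designed with full knowledge of the tree. The proof also applies if the price reaches all agents instantaneously, that is, if $\ell=\mathbf 1$. The obstruction therefore lies in estimating the mismatch at one agent. Nonlinear or adaptive estimators, per-link memory, and estimators that need initialization or have drifting states are not covered.

**Remark 2.** Capacity limits that are inactive at $P^*$ do not restore stability. The set $\alpha=\beta=0$ is invariant and carries the unstable linear system. By continuous dependence on initial states, the optimal equilibrium is also Lyapunov unstable for positive $\alpha(0),\beta(0)$.

### B. Global Convergence with Capacity Limits

**Theorem 2.** *Consider (2)–(5) on a unit-weight network of diameter at most $D$, with any leader, and let $a_{\min}=\min_ia_i$. Suppose that*
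$$\bar m_0\le\frac{2a_{\min}}{3n^2D^2}.\tag{9}$$
*Then, for all positive $\bar k_i,\bar m_{i1},\bar m_{i2}$ and every initial state with $\alpha(0),\beta(0)>0$, the solution is bounded and $P\to P^*$. If some generator is strictly inside its limits at $P^*$, then the prices and multipliers also converge to their optimal values. Without capacity limits, the system is stable.*

*Proof.* See Appendix B. □

On unit-weight networks, Theorem 2 replaces the semiglobal practical conclusion of [1, Theorem 2] by global, exact convergence. Only one gain has to be small.

To compare the two bounds, set $\bar k_i=\delta k$ and $\bar m_0=\delta m$ as in [1], with fixed $k,m>0$. Fix also $a>0$ and $\varepsilon\in(0,1)$. Consider all unit-weight networks with $n$ buses and diameter at most $D$, all leaders, and all curvatures in $[(1-\varepsilon)a,(1+\varepsilon)a]$. Let $\delta^*(n,D)$ be the largest number such that every smaller positive $\delta$ makes all these instances stable without capacity limits.

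**Corollary 2.** *For $N_0\log n\le D\le n/N_0$,*
$$\frac{2(1-\varepsilon)a}{3m}\le(nD)^2\,\delta^*(n,D)\le\sigma_0\max\left\{\frac{2a}m,\frac1{\varepsilon ak}\right\}.$$
*Without a restriction on the diameter, the threshold is $\Theta(n^{-4})$.*

*Proof.* Apply Theorem 2, and Theorem 1 with $K(s)=\delta m/s$ and $p=2$. For the last claim, use $D=n$ in Theorem 2 and $D=\lfloor n/N_0\rfloor$ in Theorem 1. □

### C. Equal Curvatures

The conclusion of Corollary 1 fails at $\varepsilon=0$.

**Theorem 3.** *Let $a_i=a$ and $\bar k_i=\bar k$ for all $i$, and let only the leader be pinned. Then (2)–(5) without capacity limits is stable for every connected weighted graph, every leader, and every pinning weight if and only if*
$$\bar m_0\left(1+\frac1{2a\bar k}\right)\le2a.\tag{10}$$

*Proof.* See Appendix C. □

## V. Case Studies

### A. Two Coupled Areas

For the PI estimator, the sensitivity to curvatures can be seen in closed form. Take two complete graphs on $n/2$ vertices with unit weights, and join them by a perfect matching whose edges have weight $\mu/2$. Only the leader is pinned, with weight one. Let $\bar k_i=\bar k$. For $0\le\varepsilon<1$, let $a_i=a/(1-\varepsilon)$ in the leader's area and $a_i=a/(1+\varepsilon)$ in the other. Define
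$$\kappa=\frac{\bar m_0}{2a},\qquad\vartheta=\frac1{2a\bar k},\qquad\Gamma=\kappa\left[1+\vartheta(1+\varepsilon^2)+\varepsilon\left(\frac1\mu+\frac1{\mu^2}\right)\right].\tag{11}$$

**Proposition 1.** *As $n\to\infty$ with the other parameters fixed, (2)–(5) without capacity limits has an eigenvalue*
$$\mathrm i\sqrt{\kappa/n}+\frac{\Gamma-1}{2n}+O(n^{-3/2}).$$

*Proof.* See Appendix C. □

Take the gains $\bar k=1000$ and $\bar m_0=0.003$ of the 9-bus study in [1], and let $a=0.002$. Then $\kappa(1+\vartheta)=15/16$, so equal curvatures give stability on every graph by Theorem 3. For $\mu=0.1$ and $\varepsilon=0.001$, however, $\Gamma>1.02$. A curvature deviation of about $0.1\%$ thus destabilizes all sufficiently large networks of this form.

### B. An Estimator with Exponent 3/2

The case $p<2$ of Theorem 1 does occur. The estimator
$$z=u-Lx_1,\qquad\dot x_1=Lx_2-L^2x_1,\qquad\dot x_2=Lz$$
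is admissible, with $H=(s^2+\mu^2s)/(s^2+\mu^2s+\mu^3)$. The construction in Appendix A gives $p=3/2$. The damping ratio of this estimator tends to zero with $\mu$. No matching stability result is claimed for it.

## VI. Conclusion

With an admissible linear estimator, a single price integrator cannot be tuned independently of the network once any fixed spread of curvatures is allowed. For the algorithm of [1] on unit-weight networks, the worst-case threshold has order $n^{-4}$, and a gain of that order gives global convergence with capacity limits. The constants in Theorem 1 have not been optimized, and their sharp dependence on the spread remains open.

## Appendix A: Proof of Theorem 1

The proof has three parts. A Newton polygon argument first identifies the low-frequency limit of the estimator. This limit is then shown to amplify a bounded input on a weighted path by an arbitrary factor. Finally, the path is realized by a tree. The second part is motivated by the classical fact that the Laplacian of an exponentially growing tree has a larger spectrum on $\ell^\infty$ than on $\ell^2$ [10].

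**Lemma 2.** *For an admissible estimator, $H(s,0)\to1$ as $s\to0$. Moreover, there are an exponent $p$, satisfying the bounds in Theorem 1, and a real rational function $\Phi$ without poles on $[0,\infty)$, such that:*

*(i) $H(\sigma\mu^p,\mu)\to\Phi(\sigma)$ as $\mu\downarrow0$, locally uniformly in $\sigma>0$;*

*(ii) for each $\sigma>0$, $H$ is bounded on $\{0<\mu\le6,\ 0<s\le\sigma\mu^p\}$;*

*(iii) the meromorphic function $\Psi(\Lambda)=\Phi(\Lambda^{-p})$, with the principal power, is unbounded on $\operatorname{Re}\Lambda>0$.*

*Proof. Step 1: the scale $s\sim\mu$.* By (E1), a zero eigenvalue of $A(0)$ is semisimple. Choose a basis in which $A(0)=\operatorname{diag}(A_f,0)$ with $A_f$ invertible. Boundedness for $u=1$ forces $B(0)=[B_f^T\ \ 0]^T$. Convergence for $u=0$ forces $C(0)=[C_f\ \ 0]$. The equilibrium for $u=1$ gives $E(0)-C_fA_f^{-1}B_f=1$. Hence $H(s,0)\to1$.

For all but finitely many $\sigma$, block inversion gives
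$$(\sigma\mu I-A(\mu))^{-1}=\begin{bmatrix}-A_f^{-1}+O(\mu)&O(1)\\O(1)&O(1/\mu)\end{bmatrix}.$$
The second blocks of $B(\mu)$ and $C(\mu)$ are $O(\mu)$, so
$$H(\sigma\mu,\mu)=1+O(\mu).\tag{12}$$

*Step 2: Newton polygons.* Write $H=N/\Delta$ with $\Delta=\det(sI-A(\mu))$. For a nonzero polynomial $Q=\sum c_{kj}s^k\mu^j$ and $\gamma>0$, define
$$v_Q(\gamma)=\min\{k\gamma+j:c_{kj}\ne0\},\qquad Q_\gamma(\sigma)=\sum_{k\gamma+j=v_Q(\gamma)}c_{kj}\sigma^k.$$
Then $\mu^{-v_Q(\gamma)}Q(\sigma\mu^\gamma,\mu)\to Q_\gamma(\sigma)$ locally uniformly in complex $\sigma$. The function $v_Q$ is concave and piecewise affine. Its right slope at $\gamma$ is the order of vanishing of $Q_\gamma$ at zero. It has a corner at $\gamma$ exactly when $Q_\gamma$ has a nonzero root.

Suppose that $v_\Delta$ has a corner at $\gamma$. Then $\gamma$ is rational, with reduced denominator $b$, and the exponents in $\Delta_\gamma$ are congruent modulo $b$. Its nonzero roots are therefore invariant under rotation by $2\pi/b$. By Hurwitz's theorem, they are limits of eigenvalues of $\mu^{-\gamma}A(\mu)$, so they lie in the closed left half-plane. It follows that $b\le2$. If $b=2$, these roots are purely imaginary, which is impossible for a well-damped estimator.

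Consequently $v_\Delta$ is affine on $[1,p_0]$, where $p_0=3/2$ in general and $p_0=2$ in the well-damped case.

*Step 3: the exponent.* Let $v=v_N-v_\Delta$. By (12), $v(1)=0$ and $N_1=\Delta_1$, so $v$ has right slope zero at $1$. Since $v$ is concave on $[1,p_0]$, it is nonpositive there. By (E2), $N(0,\mu)\equiv0$ and $\Delta(0,\mu)\not\equiv0$, so $v(\gamma)\to\infty$ as $\gamma\to\infty$. Define
$$p=\max\{\gamma\ge1:v(\gamma)\le0\}\ge p_0,\qquad\Phi=N_p/\Delta_p.$$
Then $v(p)=0$, and the right slope of $v$ at $p$ is positive. Thus $\Phi(0)=0$ and $\Phi\not\equiv0$. For (7), this gives $p=2$ and $\Phi(\sigma)=\sigma/(1+\sigma)$.

Write $\Delta=\sum_kd_k(\mu)s^k$. By (E2), each $d_k$ is positive on $(0,6]$. Hence $\Delta_p$ has nonnegative coefficients, $\Phi$ has no positive pole, and (i) follows.

For (ii), let $\mu<1$ and write $s=\sigma\mu^\gamma$ with $\gamma\ge p$. On $(0,1]$, each $d_k$ is at least a positive constant times its lowest-order monomial. Therefore
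$$\Delta\ge c\mu^{v_\Delta(\gamma)},\qquad|N|\le c'\mu^{v_N(\gamma)},$$
with $c,c'>0$ independent of $\gamma$. Since $v(\gamma)\ge0$, $H$ is bounded. The range $1\le\mu\le6$ follows from compactness and (E2).

For (iii), the nonconstant rational function $\Phi$ has a pole, possibly at infinity. A pole at infinity makes $\Psi$ unbounded as $\Lambda\downarrow0$. A finite pole $\sigma_1$ is a nonzero root of $\Delta_p$. By Step 2, either $p\ge2$, or $p=3/2$ and $\sigma_1$ is imaginary. In both cases $|\arg\sigma_1|\le p\pi/2$. Thus $\sigma_1$ lies in the closure of the image of the right half-plane under $\Lambda\mapsto\Lambda^{-p}$, which proves (iii). □

For positive masses $\pi_0,\dots,\pi_J$ and resistances $\rho_1,\dots,\rho_J$, define
$$(\mathcal L\varphi)_j=\frac1{\pi_j}\left(\frac{\varphi_j-\varphi_{j-1}}{\rho_j}+\frac{\varphi_j-\varphi_{j+1}}{\rho_{j+1}}\right),\qquad 0\le j\le J,$$
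where nonexistent terms are omitted. This matrix is self-adjoint with respect to the weights $\pi_j$. Its kernel consists of the constants, and its other eigenvalues are positive.

**Lemma 3.** *For every $R>0$, there are masses with sum $1$, resistances with sum $1/2$, a number $\sigma_0>0$, and $u\in[-1,1]^{J+1}$ such that*
$$[h(\mathcal L)u]_0<-R,$$
*where $h(0)=1$ and $h(\Lambda)=\Phi(\sigma_0\Lambda^{-p})$ for $\Lambda>0$.*

*Proof.* First take $\sigma_0=1$. For $r>0$, expand
$$\Psi(r(1-\xi))=\sum_{j\ge0}t_j(r)\xi^j$$
near $\xi=0$. The coefficients are real. Suppose that $\sum_j|t_j(r)|\le R$ for every $r$. By the identity theorem, $|\Psi|\le R$ on every disc $|\Lambda-r|<r$. These discs exhaust the right half-plane, contradicting Lemma 2(iii). Hence there are $r$ and $J$ with $\sum_{j<J}|t_j(r)|>R$. Set $u_j=-\operatorname{sign}t_j(r)$ for $j<J$, and $u_J=0$.

Consider the matrix
$$(\mathcal L_\eta\varphi)_j=r(\varphi_j-\varphi_{j+1})+\eta(\varphi_j-\varphi_{j-1}),$$
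again omitting nonexistent terms. The matrix $\mathcal L_0$ is block upper triangular, with diagonal blocks $r(I-S)$ and $0$, where $S$ is the $J\times J$ upper shift. Extend $h$ holomorphically by $1$ near zero and by $\Psi$ near $r$. Then
$$[h(\mathcal L_0)u]_0=\sum_{j<J}t_j(r)u_j<-R.$$
By continuity of the holomorphic functional calculus, this inequality persists for small $\eta>0$. For such $\eta$, the only eigenvalue near zero is zero itself, so the extension agrees with $h$ on the spectrum.

The matrix $\mathcal L_\eta$ has the required form, with $\pi_j\propto(r/\eta)^j$ normalized to sum to one and $\rho_{j+1}=1/(r\pi_j)$. Rescaling the resistances to have sum $1/2$ multiplies $\mathcal L_\eta$ by some $c>0$. The choice $\sigma_0=c^p$ then leaves $h(\mathcal L)$ unchanged. □

*Proof of Theorem 1.* Apply Lemma 3 with $R=16/\varepsilon$. It suffices to prove the conclusion for all late terms of an arbitrary sequence with $D/\log n\to\infty$ and $n/D\to\infty$. The existence of $N_0$ then follows by contradiction. All limits below are taken along such a sequence.

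*Step 1: the tree.* Take roots $o_0,\dots,o_J$, and join $o_{j-1}$ to $o_j$ by a path of $\lfloor\rho_jD\rfloor$ edges. Use the remaining vertices to form clusters $V_j\ni o_j$ with $|V_j|/n\to\pi_j$. Within its cluster, $o_j$ has one child, which is the root of a balanced binary tree.

The resulting tree has maximum degree three and diameter at most $D/2+2(1+\log_2n)\le D$. By Lemma 1, the nonzero eigenvalues of $L$ lie in $[1/(nD),6]$.

For $\varphi\in\mathbb R^{J+1}$, let $\hat\varphi$ equal $\varphi_j$ on $V_j$ and be affine along each connecting path. Write $\|x\|_*=\|x\|/\sqrt n$ and $G=L^\dagger/(nD)$.

*Step 2: approximate eigenvectors.* Let $\mathcal L\varphi=\Lambda\varphi$ with $\Lambda>0$. The vector $L\hat\varphi$ vanishes away from the roots, and
$$(L\hat\varphi)_{o_j}=\frac{\Lambda\pi_j\varphi_j+o(1)}D.$$
Define
$$f=L\hat\varphi-\frac{\Lambda}{nD}\hat\varphi,\qquad x=L^\dagger f,\qquad\mathcal E=x^TLx=f^Tx.$$
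Lemma 1 gives $\|x\|_\infty\le\sqrt{D\mathcal E}$. For $i\in V_j$, the path from $i$ to $o_j$ gives
$$|x_i-x_{o_j}|\le\sqrt{(1+\log_2n)\mathcal E}=o(1)\sqrt{D\mathcal E}.$$
The connecting paths contain $o(n)$ vertices. Hence
$$\frac1n\hat\varphi^Tx=\sum_j\pi_j\varphi_jx_{o_j}+o(1)\sqrt{D\mathcal E}.$$
The leading terms of $f^Tx$ cancel, which leaves $D\mathcal E=o(1)\sqrt{D\mathcal E}$. Thus $D\mathcal E\to0$ and $\|x\|_\infty\to0$.

Now $x=\hat\varphi-n^{-1}(\mathbf 1^T\hat\varphi)\mathbf 1-\Lambda G\hat\varphi$, and $n^{-1}\mathbf 1^T\hat\varphi\to\sum_j\pi_j\varphi_j=0$. It follows that
$$\|(G-\Lambda^{-1}I)\hat\varphi\|_*\to0.\tag{13}$$

*Step 3: amplification.* A nonzero eigenvalue $\mu$ of $L$ corresponds to the eigenvalue $\xi=1/(nD\mu)\le1$ of $G$, and $s_0=\sigma_0\xi^p\mu^p$. By Lemma 2(ii) and $H(s_0,0)\to1$, the norms $\|H(s_0,L)\|$ are bounded. By Lemma 2(i), $H(s_0,\mu)-\Phi(\sigma_0\xi^p)\to0$ uniformly for $\xi$ near $1/\Lambda$.

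By (13), the component of $\hat\varphi$ with $\xi$ outside any fixed neighborhood of $1/\Lambda$ tends to zero in $\|\cdot\|_*$. Therefore
$$\|H(s_0,L)\hat\varphi-h(\Lambda)\hat\varphi\|_*\to0.$$
This also holds for $\Lambda=0$, when $\hat\varphi$ is constant. Expanding $u$ in eigenvectors of $\mathcal L$ gives
$$\big\|H(s_0,L)\hat u-\widehat{h(\mathcal L)u}\big\|_*\to0.$$
Since $V_0$ contains a fixed positive fraction of the vertices, eventually some $q\in V_0$ has $[H(s_0,L)\hat u]_q\le-R$. Choose this $q$ as the leader. The vector $y=y(s_0)$ then satisfies
$$\|y\|=O(1),\qquad y^T\mathbf 1\to1,\qquad y^T\hat u\le-16/\varepsilon,\tag{14}$$
and $\|\hat u\|_\infty\le1$.

*Step 4: closing the loop.* For every nonempty pinned set, Lemma 1 and $p\ge3/2$ give
$$\|\mathbf 1-\ell(s_0)\|\le s_0\,n^{3/2}(D+1)\le2\sigma_0D^{-1/2}\to0.\tag{15}$$
For $|\tau|\le\varepsilon/4$, define the curvatures by
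$$2a_i=\frac{2a}{1+\tau\hat u_i}-\frac{s_0}{\bar k_i}.$$
Then $|a_i/a-1|\le\varepsilon/3+\varepsilon/2<\varepsilon$, and $g_i(s_0)=(1+\tau\hat u_i)/(2a)$. By (8), (14), and (15),
$$2aF(s_0)=1+\tau y^T\hat u+o(1),$$
uniformly in $\tau$ and in the pinned set.

This quantity is eventually below $-1$ at $\tau=\varepsilon/4$ and above $1$ at $\tau=-\varepsilon/4$. It is continuous in $\tau$, and $|K(s_0)|\ge2a$. Hence some $\tau$ gives $1+K(s_0)F(s_0)=0$.

The number $s_0$ is not an eigenvalue of any individual block. The homogeneous closed loop therefore has a solution proportional to $e^{s_0t}$, with
$$\lambda_0=e^{s_0t},\qquad\lambda=\ell(s_0)e^{s_0t},\qquad P_i=g_i(s_0)\ell_i(s_0)e^{s_0t}.$$
Its $P$-component is nonzero. Thus the initial states giving bounded $P$ lie in a proper affine subspace. □

## Appendix B: Proof of Theorem 2

*Proof.* The constraints of (1) are affine and feasible, so optimal multipliers $(\lambda^*,\alpha^*,\beta^*)$ exist. Let $\tilde P=P-P^*$. The logarithmic storage function of [1] is used for the generators (see [11] for the multiplier dynamics). The network is treated by an input-output argument.

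*Step 1: the generators.* Let $\phi(x,x^*)=x-x^*-x^*\log(x/x^*)$ for $x^*>0$, and $\phi(x,0)=x$. Define
$$V=\sum_i\left(\frac{\tilde P_i^2}{2\bar k_i}+\frac{\phi(\alpha_i,\alpha_i^*)}{\bar m_{i1}}+\frac{\phi(\beta_i,\beta_i^*)}{\bar m_{i2}}\right)\ge0.$$
Equations (2b) preserve positivity. By the stationarity condition at $P^*$,
$$\begin{aligned}\dot V=\sum_i\big[&-2a_i\tilde P_i^2+\tilde P_i(\lambda_i-\lambda^*)+(\alpha_i-\alpha_i^*)(P_i^*-P_i^{\max})\\&+(\beta_i-\beta_i^*)(P_i^{\min}-P_i^*)\big].\end{aligned}$$
The last two terms are nonpositive by feasibility and complementarity. Hence
$$\dot V\le-2a_{\min}\|\tilde P\|^2+\tilde P^T(\lambda-\lambda^*\mathbf 1).\tag{16}$$

*Step 2: the network.* When $P=P^*$, equations (3)–(5) have an equilibrium with $z=0$ and all prices equal to $\lambda^*$. The transfer matrix from $-\tilde P$ to the price deviation is
$$\frac{\bar m_0}s\ell y^T=\frac{\bar m_0}{ns}\mathbf 1\mathbf 1^T+\bar m_0W(s),$$
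where, with $e_q^\perp=e_q-\mathbf 1/n$,
$$W(s)=-(sI+M)^{-1}\mathbf 1y^T-\frac{\mathbf 1\mathbf 1^T}{n(s+1)}+\mathbf 1\big(\Delta(s,L)^{-1}e_q^\perp\big)^T.$$
This matrix is stable and strictly proper. From (7),
$$|\Delta(\mathrm i\omega,\mu)|^2=(\mu^2-\omega^2)^2+(1+\mu)^2\omega^2\ge\max\left\{(1+\mu)^2\omega^2,\tfrac34\mu^4\right\}.\tag{17}$$
Thus $\|y(\mathrm i\omega)\|\le1$. Lemma 1 also gives
$$\|(L^\dagger)^2e_q\|^2\le\|L^\dagger\|^3e_q^TL^\dagger e_q\le n^3D^4.$$
Since $n\ge2$, the $H_\infty$ norm satisfies
$$\|W\|_{H_\infty}\le n^{3/2}(D+1)+1+\tfrac2{\sqrt3}n^2D^2<3n^2D^2.$$
By (9), $c_0:=2a_{\min}-\bar m_0\|W\|_{H_\infty}>0$.

The free response of $\lambda-\lambda^*\mathbf 1$ is $c\mathbf 1+r(t)$, where $c$ is constant and $r$ decays exponentially. Consequently
$$\lambda-\lambda^*\mathbf 1=\eta\mathbf 1-\bar m_0W*\tilde P+r,\qquad\eta(t)=c-\frac{\bar m_0}n\int_0^t\mathbf 1^T\tilde P.\tag{18}$$
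Likewise, $\lambda_0-\lambda^*-\eta$ is the sum of a decaying term and the output of a stable filter driven by $\tilde P$.

*Step 3: convergence.* Substitute (18) into (16), and use $\eta\mathbf 1^T\tilde P=-n\eta\dot\eta/\bar m_0$. For every $T$ in the interval of existence, causality and Parseval's identity give
$$V(T)+\frac{n\eta(T)^2}{2\bar m_0}+c_0\|\tilde P\|_{L^2(0,T)}^2\le V(0)+\frac{nc^2}{2\bar m_0}+\|r\|_{L^2}\|\tilde P\|_{L^2(0,T)}.$$
Hence $V$, $\eta$, and $\|\tilde P\|_{L^2(0,T)}$ are bounded uniformly in $T$. This bounds $P$, $\alpha$, and $\beta$. The stable filters and the constancy of $\mathbf 1^T\theta$ bound the remaining states.

The solution therefore exists for all time, and its first two derivatives are bounded. Barbalat's lemma [12] gives $\tilde P\to0$ and $\dot P\to0$. Equations (2a) and (18) now imply
$$(\alpha_i-\alpha_i^*)-(\beta_i-\beta_i^*)-\eta\to0\quad\text{for all }i.\tag{19}$$

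By (2b), the multiplier of each inactive limit tends to zero, which is its optimal value. If some generator has both limits inactive, (19) gives $\eta\to0$, so all prices converge to $\lambda^*$. Every generator has at least one inactive limit, and (19) then gives convergence of its other multiplier.

Without capacity limits, the same argument applies with the multiplier terms deleted. After $\mathbf 1^T\theta$ is removed, every solution of the linear system converges to the same equilibrium. Its state matrix is therefore Hurwitz. □

## Appendix C: Proofs of Theorem 3 and Proposition 1

After $\mathbf 1^T\theta$ is removed, the closed-loop characteristic polynomial is
$$\Pi(s)\big(s+\bar m_0F(s)\big),$$
where $\Pi$ is the Hurwitz characteristic polynomial of the cascade (5), (2a), (3). If only $q$ is pinned, the Sherman–Morrison formula gives
$$\ell(s)=\frac{(sI+L)^{-1}e_q}{w_{q0}^{-1}+e_q^T(sI+L)^{-1}e_q}.$$
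For $s\ne0$ with $\operatorname{Re}s\ge0$, the denominator has positive real part. Such an $s$ is therefore an eigenvalue exactly when it is a zero of
$$Z(s)=w_{q0}^{-1}+e_q^T\big[I+\bar m_0\Delta(s,L)^{-1}\operatorname{diag}\{g_i(s)\}\big](sI+L)^{-1}e_q.\tag{20}$$
More generally, any zero of $Z$ at which the inverses and $\ell$ are defined and the denominator is nonzero is an eigenvalue.

*Proof of Proposition 1.* Let $\chi$ equal $1$ on the leader's area and $-1$ on the other area, so that $L\chi=\mu\chi$. Write $e_q=(\mathbf 1+\chi)/n+e'$.

The vector $e'$ lies in the subspace of vectors that sum to zero on each area. This subspace is invariant under $L$ and $\operatorname{diag}\{g_i\}$, and $L\succeq(n/2)I$ on it. Hence $e'$ contributes $O(1/n)$ to (20) for small $s$.

Next, $\bar m_0g_i(s)=g_+(s)+\chi_ig_-(s)$, where
$$g_+=\kappa\big(1-\vartheta(1+\varepsilon^2)s\big)+O(s^2),\qquad g_-=-\kappa\varepsilon+O(s).$$
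Put $s=\zeta/\sqrt n$ with $\zeta$ near $\mathrm i\sqrt\kappa$. Evaluating (20) on the span of $\mathbf 1$ and $\chi$ gives
$$\begin{aligned}Z(s)&=1+\frac1n\left[\frac1s+\frac{g_+}{s^2(1+s)}+\frac{g_-}{s(1+s)(s+\mu)}+\frac{g_-}{s\Delta(s,\mu)}\right]+O(1/n)\\&=1+\frac\kappa{\zeta^2}+\frac{1-\Gamma}{\zeta\sqrt n}+O(1/n).\end{aligned}$$
The remainder is analytic and uniform in $\zeta$. By Rouché's theorem, $Z$ has a zero at
$$\zeta=\mathrm i\sqrt\kappa+\frac{\Gamma-1}{2\sqrt n}+O(1/n).$$
The denominator of $\ell$ tends to one there, so this zero is an eigenvalue. □

*Proof of Theorem 3.* In the notation (11), condition (10) is $\kappa(1+\vartheta)\le1$. Its necessity follows from Proposition 1 with $\varepsilon=0$ and $\mu=2$.

For sufficiency, expand $e_q$ in orthonormal eigenvectors of $L$. Then $Z(s)-w_{q0}^{-1}$ is a convex combination of the functions
$$Z_\mu(s)=\frac1{s+\mu}\left(1+\frac\kappa{(1+\vartheta s)\Delta(s,\mu)}\right),\qquad\mu\ge0.$$
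Using $(s+\mu)\Delta=s^3+(1+2\mu)s^2+(\mu+2\mu^2)s+\mu^3$, one obtains for $\omega>0$
$$\operatorname{Im}Z_\mu(\mathrm i\omega)=-\frac\omega{\omega^2+\mu^2}\left[1+\kappa\frac{\mu+2\mu^2+\vartheta\mu^3-\omega^2(1+\vartheta+2\vartheta\mu)}{(1+\vartheta^2\omega^2)|\Delta(\mathrm i\omega,\mu)|^2}\right].$$
By (17) and $1+\vartheta+2\vartheta\mu\le(1+\vartheta)(1+\mu)^2$, the bracket is strictly larger than $1-\kappa(1+\vartheta)\ge0$. Thus $\operatorname{Im}Z(\mathrm i\omega)<0$ for all $\omega>0$.

Zero is not an eigenvalue either, because $F(0)=1/(2a)$. Hence no eigenvalue lies on the imaginary axis for any positive $\bar m_0$ satisfying (10).

For small $\bar m_0$, one eigenvalue is $-\bar m_0/(2a)+O(\bar m_0^2)$, and the others are close to the roots of $\Pi$. The system is then stable. By continuity of the eigenvalues, it remains stable throughout the range (10). □
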